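\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{The Finite-Class Rate of Replicable Realizable Learning:\\
A Shared Threshold, a Majority of Three,\\ and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A learner is strictly replicable if rerunning it on fresh data with the same seed very probably returns the identical hypothesis. Zhang recently proved that, for realizable learning under an unknown marginal, classes of size at most $M$ have worst-case sample complexity $\Theta(((\log M)^2/\rho^2+\log(1/\delta))/\eps)$. We give a short elementary proof of both directions. For the upper bound, we show that the random-threshold, random-order rule of Bun et al.\ is already optimal, by bounding its disagreement probability with a telescoping sum. For the lower bound, we integrate by parts once, using the probability that a given output wins a majority of three runs. This replaces the Brunn--Minkowski inequality and all volume and packing estimates. The learner is proper, the lower bound covers improper learners, and neither the explicit sample budget nor the parameter range is weakened.
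\end{abstract}

\tableofcontents

\section{Introduction}
A learning experiment can be repeated successfully and still yield a different classifier. Impagliazzo, Lei, Pitassi, and Sorrell \cite{ILPS} call an algorithm replicable if this rarely happens when the two runs use independent data and a common seed. Without that requirement, a realizable class of size $M$ can be learned to error $\eps$, with failure probability $\delta$, from $O(\log(M/\delta)/\eps)$ examples. How many are needed if the two runs may also disagree with probability at most $\rho$?

Bun et al.\ \cite{BGH} gave an upper bound that is quadratic in $\log M$. Larsen, Mathiasen, Pabbaraju, and Svendsen \cite{LMPS} proved a lower bound close to $(\log M)^{3/2}$ and asked for the true rate. Zhang \cite[Theorem 3.1]{Zhang} showed that it is
\begin{equation}\label{eq:rate}
\Theta\left(\frac{(\log M)^2}{\eps\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
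\end{equation}

\paragraph{An elementary route to the rate.}
We reprove Zhang's theorem from three short lemmas. Beyond calculus and Cauchy--Schwarz, the only fact we quote is the Chernoff bound for a binomial lower tail. Our learner differs from Zhang's and is valid at the same explicit budget. The results of \cite{Zhang} on known marginals and on implementation costs are not treated here.

\paragraph{Two difficulties and how they are removed.}
An event of probability $p$ occurs in exactly one of two independent runs with probability $2p(1-p)$. Each half of the proof compares $p(1-p)$ with a derivative.

In the upper bound, the error counts of different hypotheses can be correlated in any way, and controlling all of them at once costs logarithmic factors. We bound the disagreement probability using only the individual probabilities $p$ of passing an error threshold. For a binomial count, $p(1-p)$ is controlled by the increment of $p$ when the threshold rises by one. Disagreement is therefore controlled by the relative growth of the \emph{expected} number of passing hypotheses. That number stays between $1$ and $M$, so its total relative growth is at most $\log M$.

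In the lower bound, accuracy forces the output to correlate with the parameter of the data distribution. Integration by parts turns this correlation into a sum of derivatives of fixed-seed output probabilities $q$. Each derivative is easy to bound, but there are exponentially many outputs, and the bound contains no $\rho$. We first replace $q$ by $3q^2-2q^3$, the probability of winning a majority of three runs. The chain rule then supplies a factor $6q(1-q)$. Summed over the outputs, these factors equal six times the disagreement probability. This solves both problems.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=.4em]
\item \textbf{An optimal analysis of an existing learner.}
For a class of size $m$, the random-threshold, random-order rule is valid once $n\ge\max\{128(\log m)^2/(\eps\rho^2),\,8\log(m/\delta)/\eps\}$. See Theorem~\ref{thm:main}.
\item \textbf{A lower bound without convex geometry.}
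On a class of size $2^d$, every valid learner satisfies $8\rho\sqrt{\eps n}/d\ge 1/12-2\delta-\rho$. One calculation handles all $d\ge1$ and all $n\ge0$. See Theorem~\ref{thm:lower}.
\end{enumerate}

\paragraph{Reading order.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:modules} gives the two constructions with their guarantees. Appendix~\ref{sec:map} lists the steps and compares them with the original proof. The proofs are in Appendices~\ref{sec:lower} and~\ref{sec:upper}.

\paragraph{Related work.}
The closest work is \cite{Zhang}, which contains the only earlier proof of \eqref{eq:rate} that we know. Its upper bound samples from truncated-power weights through exponential clocks and uses a Hilbert-space Efron--Stein inequality. Its lower bound estimates the volume of each accuracy region, extracts separated output cells, and packs them using Brunn--Minkowski. That argument is related to the isoperimetric method of Hopkins et al.\ \cite{HIKLY}. We keep Zhang's hard distributions, restricted to a cube, and our Lemma~\ref{lem:derivative} is an infinitesimal form of the Hellinger estimate given there. Like Zhang, we use the standard union bound for accuracy and the standard two-target argument for the confidence term.

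Our learner is a realizable version of the finite-class learner of Bun et al.\ \cite[Section 5]{BGH}, which rests on Broder's min-hash identity \cite{Broder}. What we add is its sharp analysis. Banihashem et al.\ \cite{BBE} obtained an additive confidence term by other means. Charging a random threshold and a random order to a logarithmic growth ratio is familiar from metric partitioning \cite{CKR,FRT}. Lemma~\ref{lem:binomial} is a binomial analogue of the one-dimensional isoperimetric inequality for log-concave measures \cite{Bobkov}.

Bounding the derivative of a fixed-seed output probability goes back to the coin lower bound of \cite{ILPS}. Integrating by parts against a prior and then bounding a score is the pattern of the van Trees inequality \cite{GL}, and of fingerprinting and score attacks in privacy \cite{BUV,CWZ}. The nearest relative of our majority step is the agreement test of Feldman, Lyu, and Talwar \cite{FLT}, which keeps an output only when two runs agree. They use it to prove short information-theoretic lower bounds for replicable mean estimation, selection, and PCA, with dependence $1/(\rho\log(1/\rho))$. Their test corresponds to $q\mapsto q^2$. The derivative of our cubic vanishes at $q=1$ as well as at $q=0$, and this is what gives $1/\rho^2$ in our argument.

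\section{Model and notation}\label{sec:model}
Let $H$ be a class of $m$ measurable functions from a space $X$ to $\{0,1\}$. A distribution $D$ on $X\times\{0,1\}$ is \emph{realizable} if its labels are given by some target $h^*\in H$. The loss of a Boolean function $f$ is $L(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. A learner is a measurable rule that maps a sample $S$ of $n$ examples and a seed $r$ to a Boolean function $A(S;r)$. It is \emph{proper} if this function always belongs to $H$.

\begin{definition}[Valid learner]
A learner is $(\eps,\delta,\rho)$-valid for $D$ if
\[
\Pr[L(A(S;r))>\eps]\le\delta
\qquad\text{and}\qquad
\Pr[A(S;r)\ne A(S';r)]\le\rho,
\]
where $S\sim D^n$, $S'\sim D^n$, and $r$ are independent. Two outputs are equal only if they agree on all of $X$. The learner is valid for $H$ if it is valid for every realizable $D$.
\end{definition}

Following \cite{Zhang}, let $N_H^U$ be the least $n$ for which $H$ has a valid learner, and put $N^{U,*}(M)=\sup_{|H|\le M}N_H^U$, where the domain may vary. We write $\log$ for the natural logarithm and $\|\cdot\|$ for the Euclidean norm. The matching bounds hold, with absolute constants, on
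\begin{equation}\label{eq:domain}
0<\eps\le1/16,\qquad 0<\delta,\rho\le1/40.
\end{equation}
This contains the range $\eps\le1/16$, $\delta,\rho\le10^{-4}$ of \cite[Theorem 3.1]{Zhang}.

\section{Two modules and their guarantees}\label{sec:modules}
\subsection{The learner: take the first hypothesis under a shared threshold}
Put $B=\lfloor n\eps/2\rfloor$. The seed consists of a uniform threshold $T\in\{1,\ldots,B\}$ and an independent uniformly random ordering of $H$. Let $C_h$ be the number of sample points that $h$ mislabels. The learner returns the first hypothesis in the ordering with $C_h\le T$. On realizable data the target qualifies. If no hypothesis qualifies, the learner returns a fixed member of $H$.

\begin{theorem}[Finite-class rate under an unknown marginal]\label{thm:main}
Let $m\ge2$ and $0<\eps,\delta,\rho<1$. This proper learner is valid for $H$ whenever
\begin{equation}\label{eq:budget}
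n\ge\max\left\{\frac{128(\log m)^2}{\eps\rho^2},\ \frac{8\log(m/\delta)}{\eps}\right\}.
\end{equation}
For all $M\ge2$ and all parameters in \eqref{eq:domain},
\[
N^{U,*}(M)=\Theta\left(\frac{(\log M)^2}{\eps\rho^2}+\frac{\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

Appendix~\ref{sec:upper} contains the proof. Zhang's budget has $32k^2$ in place of $128(\log m)^2$, where $k=\max\{4,\lceil2\log m\rceil\}$. It therefore satisfies \eqref{eq:budget} for every $m\ge2$.

\subsection{The obstruction: let each mass vanish where its label changes}
Let $H_d$ consist of the $2^d$ Boolean functions on $\{0,1,\ldots,d\}$ that vanish at the anchor $0$. For $\eps\le1/16$, $t\in[-1,1]^d$, and $1\le i\le d$, set $a=8\eps/d$ and
\begin{equation}\label{eq:family}
D_t(i,1)=a\max\{t_i,0\}^2,\qquad
D_t(i,0)=a\min\{t_i,0\}^2,\qquad
D_t(0,0)=1-a\|t\|^2,
\end{equation}
with $D_t(0,1)=0$. Since $a\|t\|^2\le8\eps\le1/2$, this is a probability distribution. No point receives both labels, so it is realizable by $H_d$. It is Zhang's anchored distribution at the point $t/\sqrt d$ of the unit ball.

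\begin{theorem}[Anchored lower bound]\label{thm:lower}
Let $d\ge1$, $0<\eps\le1/16$, and $0<\delta,\rho<1$. If a learner, proper or not, uses $n$ examples and is valid for every $D_t$, then
\begin{equation}\label{eq:lower}
\frac{8\rho\sqrt{\eps n}}{d}\ge\frac1{12}-2\delta-\rho
\qquad\text{and}\qquad
n\ge\frac1{16\eps}\log\frac1{2\delta}.
\end{equation}
\end{theorem}

Appendix~\ref{sec:lower} contains the proof. For $\delta,\rho\le10^{-3}$, the first inequality gives $n\ge10^{-4}d^2/(\eps\rho^2)$. This implies the explicit bounds of \cite[Theorem 3.2]{Zhang}, all of which are below $3\cdot10^{-7}d^2/(\eps\rho^2)$.

\section{Conclusion}
The rate \eqref{eq:rate} follows from two comparisons between $p(1-p)$ and a derivative. Bounding $p(1-p)$ by an increment in the threshold shows that the rule of Bun et al.\ disagrees with probability $O(\log m/\sqrt{\eps n})$. Recognizing $6p(1-p)$ as the derivative of the majority polynomial shows that no accurate learner improves on this order for the anchored class.

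\appendix
\section{Proof map and result index}\label{sec:map}
Lemma~\ref{lem:derivative} leads to Theorem~\ref{thm:lower}. Lemmas~\ref{lem:first} and~\ref{lem:binomial} lead to the budget \eqref{eq:budget}. The two branches meet only in the last paragraph of Appendix~\ref{sec:upper}. The third column below is for comparison, and nothing in it is used.

\begin{center}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.15\textwidth}>{\raggedright\arraybackslash}p{.36\textwidth}>{\raggedright\arraybackslash}p{.42\textwidth}@{}}
\toprule
Result & Steps here & Steps in \cite{Zhang}\\
\midrule
Lower bound &
A derivative bound (Lemma~\ref{lem:derivative}); one integration by parts &
Hellinger continuity; a Gaussian volume estimate, with small $d$ treated separately; separated output cells; Brunn--Minkowski; packing with exceptional cells\\
\addlinespace
Upper bound &
A first-moment bound (Lemma~\ref{lem:first}); a geometric series (Lemma~\ref{lem:binomial}); a telescoping sum &
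Exponential-clock coupling; Hilbert-space Efron--Stein; a normalization inequality; a H\"older--Minkowski estimate for truncated powers\\
\bottomrule
\end{tabular}
\end{center}

\section{Majority probabilities and the lower bound}\label{sec:lower}
This appendix proves Theorem~\ref{thm:lower}. We begin with the Cram\'er--Rao calculation for the family \eqref{eq:family}.

\begin{lemma}[Derivative of an event probability]\label{lem:derivative}
For any set $E$ of samples of size $n$, the function $Q(t)=D_t^n(E)$ is continuously differentiable on $[-1,1]^d$, and
\[
|\langle v,\nabla Q(t)\rangle|\le4\sqrt{\eps n}\,\|v\|_\infty\qquad\text{for all }v\in\R^d.
\]
\end{lemma}
\begin{proof}
Each mass $D_t(z)$ is continuously differentiable in $t$, and $Q$ is a polynomial in these masses. Fix $t$ and $v$. The gradient of a mass vanishes wherever the mass does. We may therefore write $\langle v,\nabla D_t(z)\rangle=s(z)D_t(z)$, with $s(z)=0$ on atoms of mass zero. The masses sum to one, so $\E s=0$ under $D_t$. Also
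\[
\E s^2=\sum_{i:\,t_i\ne0}\frac{(2at_iv_i)^2}{at_i^2}+\frac{(2a\langle t,v\rangle)^2}{1-a\|t\|^2}
\le4a\|v\|^2+4a\|v\|^2\le64\eps\|v\|_\infty^2,
\]
by Cauchy--Schwarz and $a\|t\|^2\le1/2$. For $S=(z_1,\ldots,z_n)\sim D_t^n$, the sum $Z=\sum_js(z_j)$ has mean zero and variance $n\E s^2$. The product rule gives $\langle v,\nabla Q(t)\rangle=\E[\ind_E Z]$. Hence
\[
|\langle v,\nabla Q(t)\rangle|=\bigl|\E[(\ind_E-\tfrac12)Z]\bigr|
\le\tfrac12\sqrt{n\E s^2}\le4\sqrt{\eps n}\,\|v\|_\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $t$ uniformly from $[-1,1]^d$, independently of the seed $r$. For each Boolean function $f$ on $\{0,\ldots,d\}$, define
\[
Q_f=Q_f(t,r)=\Pr_{S\sim D_t^n}[A(S;r)=f],\qquad
c_f=c_f(t)=\frac1d\sum_{i=1}^d(2f(i)-1)\,t_i|t_i|\in[-1,1].
\]
There are only finitely many maps from samples to outputs, so averages over $r$ are finite sums. Below, $\E$ averages over both $t$ and $r$. Given $t$ and $r$, two runs differ with probability $\sum_fQ_f(1-Q_f)$. Replicability thus gives
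\begin{equation}\label{eq:rep}
\E\sum_fQ_f(1-Q_f)\le\rho.
\end{equation}
We will use the majority polynomial $\phi(q)=3q^2-2q^3$ through the two identities
\begin{equation}\label{eq:phi}
\phi(q)-q=(2q-1)\,q(1-q),\qquad \phi'(q)=6q(1-q).
\end{equation}
The plan is to estimate $\E\sum_fc_f\phi(Q_f)$ from both sides.

\medskip\noindent\textit{Accuracy makes it large.}
Let $L_t$ denote loss under $D_t$. The function $f$ pays $at_i^2$ at each point $i\ge1$ with $(2f(i)-1)t_i<0$. Therefore
\[
L_t(f)\ge\frac a2\sum_{i=1}^d\bigl(t_i^2-(2f(i)-1)t_i|t_i|\bigr)=4\eps\left(\frac{\|t\|^2}d-c_f\right).
\]
The difference $\|t\|^2/d-c_f$ is thus at most $1/4$ when $L_t(f)\le\eps$, and it is always at most $2$. Since $\E\|t\|^2/d=1/3$, accuracy gives $\E\sum_fc_fQ_f\ge1/3-1/4-2\delta$. By \eqref{eq:rep} and the first identity in \eqref{eq:phi}, replacing $Q_f$ by $\phi(Q_f)$ changes this expectation by at most $\rho$. Hence
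\begin{equation}\label{eq:large}
\E\sum_fc_f\,\phi(Q_f)\ge\frac1{12}-2\delta-\rho.
\end{equation}

\medskip\noindent\textit{Replicability makes it small.}
The function $(1-|x|^3)/3$ vanishes at $\pm1$ and has derivative $-x|x|$. So, for continuously differentiable $g$,
\[
\int_{-1}^1x|x|\,g(x)\,dx=\int_{-1}^1\frac{1-|x|^3}3\,g'(x)\,dx.
\]
Fix $r$ and $f$, and apply this in the variable $t_i$ to the $i$th term of $c_f\phi(Q_f)$. Let $v=v(f,t)$ have coordinates $v_i=(2f(i)-1)(1-|t_i|^3)/3$, so that $\|v\|_\infty\le1/3$. The second identity in \eqref{eq:phi} and Lemma~\ref{lem:derivative} give
\[
\E_t[c_f\,\phi(Q_f)]
=\frac1d\,\E_t\bigl[6Q_f(1-Q_f)\,\langle v,\nabla Q_f\rangle\bigr]
\le\frac{8\sqrt{\eps n}}d\,\E_t[Q_f(1-Q_f)].
\]
Sum over $f$, average over $r$, and apply \eqref{eq:rep}. The left side of \eqref{eq:large} is then at most $8\rho\sqrt{\eps n}/d$. This proves the first inequality in \eqref{eq:lower}.

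\medskip\noindent\textit{The confidence term.}
Let $u=(1,\ldots,1)$. Under each of $D_u$ and $D_{-u}$, the sample consists entirely of copies of $(0,0)$ with probability $(1-8\eps)^n\ge e^{-16\eps n}$. Every $f$ has $L_u(f)+L_{-u}(f)\ge8\eps$. For every seed, the output on this sample therefore has loss above $\eps$ under at least one of the two distributions. Adding the two failure probabilities gives $2\delta\ge e^{-16\eps n}$, which is the second inequality.
\end{proof}

\section{Shared thresholds and the upper bound}\label{sec:upper}
This appendix proves Theorem~\ref{thm:main}. The first lemma reduces replicability to a statement about one hypothesis at a time. It allows arbitrary dependence among the events $\{h\in V\}$. The second lemma supplies that statement.

\begin{lemma}[First elements of two random sets]\label{lem:first}
Let $V,V'$ be independent, identically distributed, nonempty random subsets of a finite set $H$, and put $p_h=\Pr[h\in V]$. Under an independent uniformly random ordering of $H$, the first elements of $V$ and $V'$ differ with probability at most
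\[
\frac{3\sum_hp_h(1-p_h)}{\sum_hp_h}.
\]
\end{lemma}
\begin{proof}
The first elements agree exactly when the first element of $V\cup V'$ lies in $V\cap V'$. Given the two sets, they therefore differ with probability $J=|V\triangle V'|/|V\cup V'|$. Since $p_h\le1$ and $J\le1$,
\[
J\sum_hp_h\le J|V|+\sum_{h\notin V}p_h\le|V\triangle V'|+\sum_{h\notin V}p_h.
\]
The two terms on the right have expectations $2\sum_hp_h(1-p_h)$ and $\sum_hp_h(1-p_h)$.
\end{proof}

\begin{lemma}[The smaller binomial tail]\label{lem:binomial}
If $C\sim\operatorname{Bin}(n,\theta)$ and $T$ is an integer with $1\le T<n$, then
\[
\min\{\Pr[C\le T],\ \Pr[C\ge T]\}\le(2\sqrt T+2)\Pr[C=T].
\]
\end{lemma}
\begin{proof}
The left side is zero for $\theta\in\{0,1\}$, so assume $0<\theta<1$. Write $b_j=\Pr[C=j]$ for all integers $j$. For $0\le j<n$,
\[
\frac{b_{j+1}}{b_j}=\frac{n-j}{j+1}\cdot\frac\theta{1-\theta}.
\]
If $\theta/(1-\theta)\le T/(n-T)$, this gives $b_{j+1}\le(T/j)b_j$ for $j\ge T$, and we put $w_\ell=b_{T+\ell}$. Otherwise it gives $b_{j-1}\le(j/T)b_j$ for $0\le j\le T$, and we put $w_\ell=b_{T-\ell}$. Since $(T-\ell)/T\le T/(T+\ell)$, in both cases
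\[
w_{\ell+1}\le\frac T{T+\ell}\,w_\ell\qquad(\ell\ge0).
\]
Let $k=\lceil\sqrt T\rceil$. Every term is at most $w_0$, and from index $k$ onward each step multiplies the term by at most $T/(T+k)$. The chosen tail therefore has probability
\[
\sum_{\ell\ge0}w_\ell\le\left(k+\frac{T+k}k\right)w_0\le(2\sqrt T+2)\,b_T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a realizable distribution, so that $C_h\sim\operatorname{Bin}(n,L(h))$. Put $x=(\log m)/\rho>\log2$. The budget \eqref{eq:budget} gives
\begin{equation}\label{eq:B}
n>B\ge64x^2-1\ge60x^2>25.
\end{equation}

\medskip\noindent\textit{Accuracy.}
The output makes at most $n\eps/2$ sample errors. If $L(h)>\eps$, the Chernoff bound gives
\[
\Pr[C_h\le n\eps/2]\le\Pr[C_h\le nL(h)/2]\le e^{-nL(h)/8}\le e^{-n\eps/8}.
\]
The failure probability is therefore at most $me^{-n\eps/8}\le\delta$.

\medskip\noindent\textit{Replicability.}
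Let $\mu_j=\sum_h\Pr[C_h\le j]$ be the expected number of hypotheses with at most $j$ errors. The target makes no errors, so $1\le\mu_0\le\mu_1\le\cdots\le\mu_B\le m$.

Fix the threshold $T$, and put $V=\{h:C_h\le T\}$ and $p_h=\Pr[C_h\le T]$. The product $p_h(1-p_h)$ is at most each of the two tails in Lemma~\ref{lem:binomial}. Hence
\[
\sum_hp_h(1-p_h)\le(2\sqrt B+2)\sum_h\Pr[C_h=T]=(2\sqrt B+2)(\mu_T-\mu_{T-1}).
\]
Apply Lemma~\ref{lem:first} to the sets $V,V'$ of the two runs, and then average over $T$. Using $1-y\le\log(1/y)$ with $y=\mu_{T-1}/\mu_T$, we obtain
\[
\Pr[A(S;r)\ne A(S';r)]
\le\frac{6(\sqrt B+1)}B\sum_{T=1}^B\frac{\mu_T-\mu_{T-1}}{\mu_T}
\le\frac{6(\sqrt B+1)}B\log\frac{\mu_B}{\mu_0}.
\]
By \eqref{eq:B}, the right side is at most $7.2(\log m)/\sqrt B\le7.2\rho/\sqrt{60}<\rho$. The learner is therefore valid.

\medskip\noindent\textit{The minimax rate.}
A class with one member needs no examples. For $2\le m\le M$, the budget \eqref{eq:budget} gives the upper bound in \eqref{eq:rate}, because $(\log m)/\eps=O((\log M)^2/(\eps\rho^2))$. For the lower bound, take $d=\lfloor\log_2M\rfloor\ge\frac12\log M$, so that $|H_d|\le M$. On \eqref{eq:domain} we have $1/12-2\delta-\rho\ge1/120$ and $\log(1/(2\delta))\ge\frac12\log(1/\delta)$. Theorem~\ref{thm:lower} then yields
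\[
N^{U,*}(M)\ge\max\left\{\frac{d^2}{960^2\,\eps\rho^2},\ \frac{\log(1/\delta)}{32\eps}\right\}.
\]
Bounding this maximum from below by the average of its two entries completes the proof.
\end{proof}

\end{document}
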